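# When does Wilks' theorem hold for the empirical likelihood test of community structure?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Hossain and Shang proved a chi-square limit for an empirical likelihood test of community structure in weighted networks, assuming ten bounded moments and comparable degrees. We replace their moment assumption by a necessary and sufficient condition. In their model, for weights with uniformly integrable squares, the limit holds if and only if the sum of the cubed weights is $o_P(n^{5/2}p_n^{3/2})$. For a fixed weight law and average degree of order $n^a$, this means a tail $o(x^{-q})$ with $q=6(1+a)/(2+3a)$, which is $12/5$ for dense networks. Three moments suffice under arbitrary degree heterogeneity, and a winsorized test needs only uniformly integrable squares. We also find the exact local power, and show that no test has the same detection rate under fewer than two moments.

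## 1. Introduction

The edges of a network often carry weights, such as traffic volumes or numbers of messages. A few weights can be far larger than the rest, and the degrees can vary greatly between nodes. A test for community structure should not mistake either feature for communities.

For unweighted networks, a successful approach is to count cycles in a centered adjacency matrix. Signed triangles were introduced in [2], and longer signed cycles were used for block models in [1]. Jin, Ke and Luo [5] centered the matrix by estimated degree parameters, which allows severe degree heterogeneity. Goodness-of-fit versions appear in [6].

Less is known for weighted networks. The procedure of [8] assumes a known variance function, a Bernstein condition and comparable degree parameters. The rank test of [7] needs no moments, but its null hypothesis has identically distributed entries, so it does not correct for degrees.

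The closest work is that of Yuan, Hossain and Shang [11]. They proposed the weighted signed triangle (WST) test and an empirical likelihood (EL) test in the sense of Owen [10]. Suppose that each pair of nodes is retained with probability $p_n$, that $np_n\to\infty$, that the degree parameters are comparable, and that the weights have bounded tenth moments. Their theorems then give normal and chi-square null limits, and consistency.

In this paper we determine when these null limits hold. For Student's statistic, the corresponding question was settled in [4], and there a finite variance is enough. Here it is not, because the degrees are estimated. An edge of weight $M$ raises the degrees of both endpoints. Each of the $n-2$ triangles through it then contains two residuals shifted by about $-M/n$. The sum of signed triangles gains about $M^3/n$, while its standard deviation has order $(np_n)^{3/2}$.

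We prove that this cubic term is the only obstruction in the model of [11]. This gives the exact criterion, the limit laws when the criterion fails, and a simple repair. The results extend to networks in which each node has its own sparsity level.

Section 2 states the main results, Section 3 gives explicit thresholds, and Section 4 contains the proofs.

**Notation.** Limits are taken as $n\to\infty$, and $\Rightarrow$ denotes convergence in distribution. Positive constants $c,C$ do not depend on $n$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$ and Frobenius norms. The matrix $M^\circ$ is $M$ with its diagonal set to zero. For random $Y_n$, $o_P(Y_n)$ means $Y_n\,o_P(1)$. The standard normal distribution function is $\Phi$.

## 2. Main results

**Definition 2.1.** Fix an integer $k_0\ge2$ and constants $\theta>0$ and $0<c_1\le c_2$. Let $\tau=\tau_n$ be bounded, $v_i\in(0,1]$ and $w_i\in[c_1,c_2]$. The labels $Z_1,\dots,Z_n$ are independent and uniform on $\{1,\dots,k_0\}$. The symmetric matrix $A$ has zero diagonal and entries $A_{ij}=\xi_{ij}B_{ij}$ for $i<j$. The $\xi_{ij}$ are independent Bernoulli$(v_iv_j)$ variables, independent of $(Z,B)$. Given $Z$, the $B_{ij}$ are independent and
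$$\mathbb E[B_{ij}\mid Z]=w_iw_j\{\theta+\tau(k_0I[Z_i=Z_j]-1)\}.$$

We test $H_0:\tau=0$ against $H_1:\tau\ne0$. The model of [11] is the case $v_i=\sqrt{p_n}$. Put
$$L=\sum_i v_i,\qquad \lambda=\sum_i v_i^2,\qquad \kappa=\sum_i v_i^3,\qquad r_n=\frac{\sqrt{L\kappa}}{\lambda}.$$
The index $r_n$ measures degree heterogeneity. In the model of [11], $L^2=n^2p_n$, $\lambda=np_n$ and $r_n=1$. In general, the Cauchy–Schwarz inequality and $v_i\le1$ give
$$\kappa\le\lambda\le L,\qquad 1\le r_n\le\sqrt{L/\lambda},\qquad \sum_i v_i^{3/2}\le\sqrt{L\lambda}.\tag{1}$$

The statistics are those of [11]. Let $d_i=\sum_jA_{ij}$, $d=\sum_id_i$, $b_i=d_i/\sqrt d$, and
$$T_{ijk}=(A_{ij}-b_ib_j)(A_{jk}-b_jb_k)(A_{ki}-b_kb_i).$$
With sums and products over $i<j<k$, define
$$\mathcal T_n=\frac{\sum T_{ijk}}{\sqrt{\sum T_{ijk}^2}},\qquad
\mathcal R_n=\max\Big\{\prod\tbinom n3\pi_{ijk}:\ \pi_{ijk}\ge0,\ \sum\pi_{ijk}=1,\ \sum\pi_{ijk}T_{ijk}=0\Big\}.$$
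We set $0/0=0$ and $\max\emptyset=0$. The event $d\le0$ has vanishing probability and is ignored. With $z=\Phi^{-1}(1-\alpha/2)$, the WST test rejects when $|\mathcal T_n|\ge z$, and the EL test rejects when $-2\log\mathcal R_n\ge z^2$.

Let $X_{ij}=A_{ij}-\mathbb E[A_{ij}\mid Z]$, $\sigma_{ij}^2=\mathbb E[X_{ij}^2\mid Z]$ and $\sigma_n^2=\sum_{i<j<k}\sigma_{ij}^2\sigma_{jk}^2\sigma_{ki}^2$. Let
$$\psi_n(t)=\max_{i<j}\max_{Z}\mathbb E\big[B_{ij}^2I[|B_{ij}|>t]\mid Z\big],\qquad \psi(t)=\sup_n\psi_n(t).$$
We use three conditions.

* **(C1)** $\lambda\to\infty$ and $\sigma_n^2\ge c\lambda^3$.
* **(C2)** $\psi(t)\to0$ as $t\to\infty$.
* **(C3)** $r_n\psi_n(t_n)\to0$ for some $t_n=o(L/r_n)$.

The variance bound in (C1) is also used in the proofs of [11]. It holds if $\sigma_{ij}^2\ge c'v_iv_j$. Condition (C2) says that the squared weights are uniformly integrable. Condition (C3) follows from (C2) when $r_n$ is bounded, by taking $t_n=\sqrt L$. So it adds nothing in the model of [11].

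Finally, let $\beta_i=\sqrt\theta\,v_iw_i$ and
$$\Gamma_n=\frac{\|\beta\|^2}{\|\beta\|_1^2\,\sigma_n}\sum_{i<j}A_{ij}^3,\qquad
\Lambda_n=\frac{(k_0-1)\tau^3\|\beta\|^6}{6\theta^3\sigma_n}.$$
Under (C1) and (C2), $\sigma_n\asymp\lambda^{3/2}$. Hence $\Gamma_n$ equals $\sum_{i<j}A_{ij}^3/(L^2\sqrt\lambda)$, and $\Lambda_n$ equals $(\tau\sqrt\lambda)^3$, up to factors bounded away from zero and infinity.

**Theorem 2.2.** *Assume (C1)–(C3) and $H_0$. Each of the limits $-2\log\mathcal R_n\Rightarrow\chi_1^2$ and $\mathcal T_n\Rightarrow\mathcal N(0,1)$ holds if and only if*
$$\sum_{i<j}A_{ij}^3=o_P\big(L^2\sqrt\lambda\big).\tag{2}$$
*Moreover:*

*(a) If $\Gamma_n\Rightarrow\Gamma$, then $\mathcal T_n\Rightarrow\zeta+\Gamma$ and $-2\log\mathcal R_n\Rightarrow(\zeta+\Gamma)^2$, where $\zeta\sim\mathcal N(0,1)$ is independent of $\Gamma$.*

*(b) If the weights are nonnegative and $\Gamma_n\to\infty$ in probability, then the type I errors of both tests tend to one.*

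In the model of [11], the scale in (2) is $n^{5/2}p_n^{3/2}$. The equivalence allows weights of either sign, and their laws may depend on $i$, $j$, $n$ and $Z$.

**Theorem 2.3.** *Assume (C1)–(C3) and (2). If $\lambda\tau^2=O(1)$, then*
$$\mathcal T_n-\Lambda_n\Rightarrow\mathcal N(0,1),\qquad -2\log\mathcal R_n=\mathcal T_n^2+o_P(1),$$
*and each test rejects with probability $\mathbb E[\Phi(\Lambda_n-z)+\Phi(-\Lambda_n-z)]+o(1)$. The power of each test tends to one if and only if $\lambda\tau^2\to\infty$.*

Thus the sufficient condition for consistency in [11] is also necessary, and the two tests have the same local power.

Next we remove (2) and (C3) by modifying the tests. Let
$$\hat\lambda=\frac{\sum_{i,j,k\ \mathrm{distinct}}|A_{ij}A_{jk}|}{\sum_{i\ne j}I[A_{ij}\ne0]},$$
and let $\hat K$ be the smallest integer power of two with $\hat K^2\ge\hat\lambda$. If $\hat\lambda=0$, take $\hat K=1$. The *winsorized statistics* are $\mathcal T_n$ and $\mathcal R_n$ computed from the entries $\max\{-\hat K,\min\{A_{ij},\hat K\}\}$. Truncation is a standard device for heavy-tailed data; see, for example, [3]. Its level here has order $\sqrt\lambda$, as in the usual truncation of Wigner matrices.

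**Theorem 2.4.** *Assume only (C1) and (C2). The winsorized statistics satisfy all conclusions of Theorem 2.3, with the same $\Lambda_n$. In particular, under $H_0$ they have the $\mathcal N(0,1)$ and $\chi_1^2$ limits.*

The winsorized tests therefore allow arbitrary degree heterogeneity and lose no local power. The moment order two cannot be lowered by any other test.

**Theorem 2.5.** *Let $1<q<2$, $k_0=2$, $\theta=w_i=1$, $v_i=\sqrt{p_n}$ and $np_n\to\infty$. There are a null model and an alternative model, both satisfying (C1) and $\mathbb E[|B_{ij}|^q\mid Z]\le C$, such that $np_n\tau^2\to\infty$ under the alternative and the total variation distance between the two laws of $A$ tends to zero.*

We do not classify the null limits of the unmodified statistics when (C2) or (C3) fails.

## 3. Explicit thresholds

We first turn (2) into a moment condition.

**Corollary 3.1.** *Assume (C1) and $\mathbb E[|B_{ij}|^q\mid Z]\le C$ for some $q\in(2,3]$. If $L^{3-q}=o(\lambda^{q/4})$, then (C2), (C3) and (2) hold. In particular, bounded third moments suffice for every choice of the $v_i$.*

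This covers binary networks with null edge probabilities $\vartheta_i\vartheta_j$, provided that $\|\vartheta\|\to\infty$ and $\max_i\vartheta_i\le c_0<1$. Take $v_i=\vartheta_i/c_0$, $w_i=1$ and Bernoulli$(c_0^2)$ weights. For comparison, the signed triangle limit in [5], which uses a different normalization, also assumes $\max_i\vartheta_i\to0$ and $\|\vartheta\|^2\|\vartheta\|_1^{-1}\sqrt{\log\|\vartheta\|_1}\to0$.

For a fixed weight law, the criterion becomes an exact tail condition.

**Corollary 3.2.** *Let $v_i=\sqrt{p_n}$ with $np_n\asymp n^a$ and $0<a\le1$. Let $B_{ij}=w_iw_j\varepsilon_{ij}$, where the $\varepsilon_{ij}$ are independent of $Z$ and are independent copies of a variable $\varepsilon$ with mean $\theta$ and variance $s^2\in(0,\infty)$. Put*
$$q_a=\frac{6(1+a)}{2+3a}.$$

*(a) Each of the limits $-2\log\mathcal R_n\Rightarrow\chi^2_1$ and $\mathcal T_n\Rightarrow\mathcal N(0,1)$ holds if and only if $x^{q_a}\mathbb P(|\varepsilon|>x)\to0$ as $x\to\infty$.*

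*(b) If $\varepsilon\ge0$ and $x^{q_a}\mathbb P(\varepsilon>x)\to\infty$, then both type I errors tend to one.*

*(c) If $p_n=w_i=1$, $\varepsilon\ge0$ and $x^{12/5}\mathbb P(\varepsilon>x)\to c_*\in(0,\infty)$, then Theorem 2.2(a) holds with $\Gamma=\sqrt6\,s^{-3}Y$. Here $Y$ is the positive $4/5$-stable variable with*
$$\mathbb Ee^{-tY}=\exp\Big(-\frac{c_*}2\,t^{4/5}\int_0^\infty y^{-4/5}e^{-y}\,dy\Big).$$

The exponent $q_a$ increases from $12/5$ to $3$ as $a$ decreases from one to zero. Hence three is the smallest moment order that makes the unmodified tests valid at every sparsity level.

## 4. Proof of main results

Call $Z$ *balanced* if
$$\Big|\sum_{i:Z_i=s}\beta_i^m-\frac1{k_0}\sum_i\beta_i^m\Big|\le\lambda^{2/3}\qquad\text{for all }s\le k_0\text{ and }m=1,2.$$
These sums have variance $O(\lambda)$, so $Z$ is balanced with probability tending to one. Lemmas 4.1 and 4.2 are proved conditionally on an arbitrary sequence of balanced label vectors. They therefore hold uniformly over such vectors, and also unconditionally.

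To cover winsorization, these two lemmas use the mean structure only through the weaker assumption
$$\mathbb E[A_{ij}\mid Z]=\beta_i\beta_j\Big\{1+\frac\tau\theta(k_0I[Z_i=Z_j]-1)\Big\}+o(\lambda^{-1/2})\,v_iv_j,\tag{3}$$
uniformly in $i\neq j$. Regard $T$ and $T^0_{ijk}=X_{ij}X_{jk}X_{ki}$ as vectors indexed by $i<j<k$. Set
$$U_n=\sum_{i<j<k}T^0_{ijk},\qquad N_n=\frac{(\sum_{i<j}A_{ij}^6)^{1/2}}{L^2\sqrt\lambda},\qquad e_n=(1+|\tau|\sqrt\lambda)^3+N_n.$$
We need four lemmas, which are proved in Section 4.5.

**Lemma 4.1.** *Under (C1) and (C2),*
$$U_n/\sigma_n\Rightarrow\mathcal N(0,1),\qquad \|T^0\|=\sigma_n(1+o_P(1)),\qquad \max|T^0_{ijk}|=o_P(\sigma_n).$$
*Moreover, $U_n/\sigma_n$ and $\Gamma_n$ differ by $o_P(1)$ from two variables that are independent given $Z$.*

**Lemma 4.2.** *Under (C1)–(C3) and (3),*
$$\frac1{\sigma_n}\sum_{i<j<k}T_{ijk}=\frac{U_n}{\sigma_n}+\Lambda_n+(1+o_P(1))\Gamma_n+o_P(e_n),\qquad \|T-T^0\|=o_P(\sigma_ne_n).$$

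**Lemma 4.3.** *Assume (C1) and (C2). If $\Gamma_n=O_P(1)+o_P(N_n)$, then $N_n=O_P(1)$. If $\Gamma_n=o_P(1)$, then $N_n=o_P(1)$.*

**Lemma 4.4.** *We always have $-2\log\mathcal R_n\ge|\mathcal T_n|-\frac12$. If $\mathcal T_n=O_P(1)$, $\mathbb P(T=0)\to0$ and $\max|T_{ijk}|=o_P(\|T\|)$, then $-2\log\mathcal R_n=\mathcal T_n^2+o_P(1)$.*

Lemmas 4.1 and 4.2 give
$$\mathcal T_n\,\{1+o_P(e_n)\}=\frac{U_n}{\sigma_n}+\Lambda_n+(1+o_P(1))\Gamma_n+o_P(e_n).\tag{4}$$
Suppose that $\Gamma_n=O_P(1)$ and $\lambda\tau^2=O(1)$. Then $e_n=O_P(1)$ by Lemma 4.3, so $\|T\|/\sigma_n\to1$ and $\max|T_{ijk}|/\sigma_n\to0$ in probability. By (4) and Lemma 4.4,
$$\mathcal T_n=\frac{U_n}{\sigma_n}+\Lambda_n+\Gamma_n+o_P(1),\qquad -2\log\mathcal R_n=\mathcal T_n^2+o_P(1).\tag{5}$$

### 4.1. Proof of Theorem 2.2

Under $H_0$ we have $\Lambda_n=0$ and $e_n=1+N_n$. Part (a) follows from (5) and Lemma 4.1. Taking $\Gamma=0$ shows that (2) is sufficient.

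Conversely, suppose that one of the two limits holds. Then $\mathcal T_n=O_P(1)$, by Lemma 4.4 in the EL case. Equation (4) gives $\Gamma_n=O_P(1)+o_P(N_n)$. By Lemma 4.3, $N_n=O_P(1)$, and hence $\Gamma_n=O_P(1)$.

Let $\Gamma$ be a subsequential limit of $\Gamma_n$. By (a), $(\zeta+\Gamma)^2$ has the $\chi^2_1$ law. But $\mathbb P(|\zeta+g|\le1)<\mathbb P(|\zeta|\le1)$ for every real $g\ne0$. Independence therefore forces $\Gamma=0$ almost surely. This proves (2).

For (b), nonnegativity gives $N_n\le C\Gamma_n$. The right side of (4) is then $\Gamma_n(1+o_P(1))$, while the factor in braces is $o_P(\Gamma_n)$. Thus $|\mathcal T_n|\to\infty$ in probability, and Lemma 4.4 gives the same for $-2\log\mathcal R_n$. ∎

### 4.2. Proof of Theorems 2.3 and 2.4

Under (2), $\Gamma_n$ and $N_n$ are $o_P(1)$. If $\lambda\tau^2=O(1)$, the claims of Theorem 2.3 follow from (5) and the conditional normal limit in Lemma 4.1. In particular, the power stays away from one along any subsequence on which $\lambda\tau^2$ is bounded.

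If $\lambda\tau^2\to\infty$, then $|\Lambda_n|\to\infty$ and $e_n=O_P(|\Lambda_n|)$. Equation (4) gives $|\mathcal T_n|\to\infty$ in probability, and Lemma 4.4 covers the EL test. This proves Theorem 2.3.

For Theorem 2.4, condition on a balanced $Z$. Then $\mathbb Ed_j\asymp v_jL$ by (7) below. The numerator of $\hat\lambda$ therefore has mean of order $L^2\lambda$. Expanding it in the centered variables $|A_{ij}|-\mathbb E|A_{ij}|$ bounds its variance by $C(L^3\kappa+L^2\lambda)$.

The denominator of $\hat\lambda$ has mean and variance at most $L^2$ and $2L^2$, respectively. By Cauchy–Schwarz, its mean is at least $(\sum\mathbb E|A_{ij}|)^2/\sum\mathbb EA_{ij}^2\ge cL^2$. So $\hat\lambda$ is asymptotic in probability to a nonrandom number of order $\lambda$. With probability tending to one, $\hat K$ takes one of two nonrandom values of order $\sqrt\lambda$.

Let $K$ be either value, and mark quantities computed after winsorizing at $K$ by a superscript $K$. Then
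$$\mathbb E(A^K_{ij}-A_{ij})^2\le\psi(K)v_iv_j,\qquad |\mathbb EA_{ij}^K-\mathbb EA_{ij}|\le K^{-1}\psi(K)v_iv_j.$$
The second bound gives (3) for $A^K$. The first gives $\mathbb E(U_n^K-U_n)^2=o(\lambda^3)$, by telescoping each product and using the orthogonality of distinct triangles. Hence $\sigma_n^K/\sigma_n\to1$, and $A^K$ satisfies (C1) and (C2). It satisfies (C3) with $t_n=K$, because its weights are bounded by $K$ and $L/r_n\ge\sqrt{L\lambda}$. Finally,
$$\mathbb E\sum_{i<j}|A^K_{ij}|^3\le CL^2\{\lambda^{1/4}+K\psi(\lambda^{1/4})\}=o(L^2\sqrt\lambda),$$
so $\Gamma_n^K$ and $N_n^K$ are $o_P(1)$.

We may now apply (4) and (5) to $A^K$. If $\lambda\tau^2=O(1)$, then
$$\mathcal T_n^K=U_n/\sigma_n+\Lambda_n+o_P(1),\qquad -2\log\mathcal R_n^K=(\mathcal T_n^K)^2+o_P(1).$$
If $\lambda\tau^2\to\infty$, both $|\mathcal T_n^K|$ and $-2\log\mathcal R_n^K$ diverge in probability. These statements hold for both values of $K$ with the same $U_n/\sigma_n+\Lambda_n$, so they hold for $\hat K$. ∎

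### 4.3. Proof of Theorem 2.5

We use the second moment method, as in [9]. Put $\nu=1/(np_n)$, $K=\nu^{-1/q}$ and $\chi_{ij}=2I[Z_i=Z_j]-1$. Given $Z$, let
$$B_{ij}=1-K^{1-q}+KY_{ij},\qquad Y_{ij}\sim\mathrm{Bernoulli}\big(\nu(1+s\chi_{ij})\big).$$
Take $s=0$ under the null and $s=1/\log(np_n)$ under the alternative. The $q$th moments are bounded, and $\sigma_{ij}^2\ge cp_n$. Also $\tau=sK^{1-q}$, so under the alternative $np_n\tau^2=s^2K^{2-q}\to\infty$.

Let $\mathcal L$ be the likelihood ratio, and let $\chi'$ be an independent copy of $\chi$. Summing over the three possible values of each $A_{ij}$ gives
$$\mathbb E_0\mathcal L^2=\mathbb E\prod_{i<j}(1+\epsilon\chi_{ij}\chi_{ij}'),\qquad \epsilon=\frac{s^2p_n\nu}{1-\nu}=o(1/n).$$
We have $\chi_{ij}\chi'_{ij}=\varsigma_i\varsigma_j$ for independent uniform signs $\varsigma_i$. With $\zeta\sim\mathcal N(0,1)$,
$$\mathbb E_0\mathcal L^2\le\mathbb Ee^{\epsilon(\sum_i\varsigma_i)^2/2}=\mathbb E\cosh^n(\sqrt\epsilon\,\zeta)\le(1-n\epsilon)^{-1/2}\to1.$$
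Hence $\mathbb E_0|\mathcal L-1|\to0$. ∎

### 4.4. Proof of Corollaries 3.1 and 3.2

In Corollary 3.1 we have $\psi_n(t)\le Ct^{2-q}$, which gives (C2). By (1) and $q/4\le q-1$,
$$r_n(L/r_n)^{2-q}\le(L^{3-q}/\lambda^{q-1})^{1/2}\to0.$$
So (C3) holds with $t_n=\epsilon_nL/r_n$ when $\epsilon_n\to0$ slowly enough. Also,
$$\mathbb E\Big(\sum_{i<j}|A_{ij}|^3\Big)^{q/3}\le\sum_{i<j}\mathbb E|A_{ij}|^q\le CL^2=o\big((L^2\sqrt\lambda)^{q/3}\big),$$
which gives (2).

In Corollary 3.2, conditions (C1)–(C3) hold. Let $x_n=(L^2\sqrt\lambda)^{1/3}\asymp n^{(2+3a)/6}$, so that $n^2p_n\asymp x_n^{q_a}$. Independence gives
$$\mathbb P\big(\max|A_{ij}|\le c_1^2\,tx_n\big)\le\exp\{-\tbinom n2p_n\mathbb P(|\varepsilon|>tx_n)\},\qquad t>0.\tag{6}$$
If (2) holds, Lemma 4.3 gives $\max|A_{ij}|=o_P(x_n)$. By (6), $x_n^{q_a}\mathbb P(|\varepsilon|>x_n)\to0$. Since $x_{n+1}\asymp x_n$, the tail condition in (a) follows.

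Conversely, the tail condition and $q_a<3$ imply
$$\sum_{i<j}\mathbb E\min\{1,|A_{ij}|^3/x_n^3\}\le Cx_n^{q_a-3}\int_0^{x_n}x^2\,\mathbb P(|\varepsilon|>x)\,dx\to0,$$
which gives (2). In (b), inequality (6) shows that $\max A_{ij}/x_n\to\infty$ in probability, so Theorem 2.2(b) applies.

In (c), $\Gamma_n=(1+o(1))\sqrt6\,s^{-3}n^{-5/2}\sum_{i<j}\varepsilon_{ij}^3$. By dominated convergence,
$$\tbinom n2\,\mathbb E\big(1-e^{-t\varepsilon^3n^{-5/2}}\big)=\tbinom n2\int_0^\infty e^{-y}\,\mathbb P(\varepsilon^3>yn^{5/2}/t)\,dy\to\frac{c_*}{2}t^{4/5}\int_0^\infty y^{-4/5}e^{-y}\,dy.$$
Convergence of Laplace transforms completes the proof. ∎

### 4.5. Proof of lemmas

In the proofs of Lemmas 4.1 and 4.2, expectations are conditional on $Z$. Sums over several indices run over distinct indices unless stated otherwise. By (C2),
$$\mathbb E|X_{ij}|+\mathbb EX_{ij}^2\le Cv_iv_j,\qquad \mathbb E\big[X_{ij}^2I[|X_{ij}|>2t]\big]\le4\psi_n(t)v_iv_j\quad(t\ge C).$$

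We repeatedly use the following *orthogonality rule*. Consider a sum over the labelings of a fixed simple graph. Suppose that each term is a nonrandom coefficient times a product of centered variables, one for each edge and depending only on that edge. Two terms are uncorrelated unless they use the same edges. The second moment of the sum is therefore at most $C$ times the sum of the second moments of its terms. For products of $X$'s with bounded coefficients, a vertex of degree one contributes a factor $L$, and a vertex of higher degree contributes at most $\lambda$.

#### 4.5.1. Proof of Lemma 4.1

Let $\ell=\log\lambda$. Put $A'_{ij}=A_{ij}$ if $|A_{ij}|\le\ell$. Otherwise, draw $A'_{ij}$ independently from the law of $A_{ij}$ given $|A_{ij}|\le\ell$. The array $A'$ is independent of the array $(A_{ij}I[|A_{ij}|>\ell])$.

Define $X',T',U'_n,\sigma'_n$ from $A'$ as $X,T^0,U_n,\sigma_n$ were defined from $A$. Then $\mathbb E(X_{ij}-X'_{ij})^2\le4\psi(\ell)v_iv_j$. Telescoping and orthogonality give
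$$\mathbb E(U_n-U_n')^2=\mathbb E\|T^0-T'\|^2\le C\psi(\ell)\lambda^3=o(\sigma_n^2).$$
In particular, $\sigma_n'/\sigma_n\to1$. Also $\mathbb E\sum|A_{ij}|^3I[|A_{ij}|\le\ell]\le C\ell L^2=o(L^2\sqrt\lambda)$. So, up to $o_P(1)$, $\Gamma_n$ depends only on the entries exceeding $\ell$ in absolute value. This proves the independence assertion.

For $m\ge2$ we have $\mathbb E|X'_{ij}|^m\le C(2\ell)^{m-2}v_iv_j$. In the expansion of $\mathbb E(U_n')^m$, an $m$-tuple of triangles contributes only if each of its edges is used at least twice. Each vertex then lies in at least two of the triangles, so there are at most $3m/2$ vertices. Equality holds only when the triangles form $m/2$ vertex-disjoint identical pairs.

Every vertex of the union has degree at least two. Hence the tuples with $s$ vertices contribute $O(\ell^{3m}\lambda^s)$. For even $m$, the disjoint pairs contribute $(m-1)!!\,(\sigma'_n)^m+O(\lambda^{3m/2-1})$. All moments of $U'_n/\sigma_n$ therefore converge to the standard normal moments.

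Only pairs of triangles that share an edge contribute to the variance of $\|T'\|^2$. Such a pair has at most four vertices, so this variance is $O(\ell^{12}\lambda^4)=o(\sigma_n^4)$. Finally, $\max|T'_{ijk}|\le8\ell^3$. The bound on $\|T^0-T'\|$ transfers these conclusions to $T^0$. ∎

#### 4.5.2. Proof of Lemma 4.2

Put $\eta=|\tau|+\lambda^{-1/2}$ and $h=\eta\lambda$. Then $\eta$ is bounded, $h\ge\sqrt\lambda$, and $\sigma_ne_n\asymp h^3+\lambda^{3/2}N_n$.

**Step 1: the means.** As in [5], we center at the population version of $b$. Let $\mu_i=\mathbb Ed_i$, $\mu=\mathbb Ed$, $\gamma_i=\mu_i/\sqrt\mu$ and $S=(\mathbb EA-\gamma\gamma^\top)^\circ$. For all $i,j$, including $i=j$, let
$$S^0_{ij}=(\tau/\theta)\beta_i\beta_j(k_0I[Z_i=Z_j]-1).$$
Balance gives $|(S^0\mathbf 1)_i|+|(S^0\beta)_i|\le C\eta\lambda^{2/3}v_i$. Since $1/L=o(\eta)$, assumption (3) yields, uniformly in $i$,
$$\mu_i=\beta_i\|\beta\|_1(1+o(\eta)),\qquad \mu=\|\beta\|_1^2(1+o(\eta)),\qquad \gamma_i=\beta_i(1+o(\eta)).\tag{7}$$
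Thus $S_{ij}=S^0_{ij}+o(\eta)v_iv_j$ for $i\ne j$, while $|S^0_{ii}|\le C\eta v_i^2$. It follows that $\|S-S^0\|_F=o(h)$ and, uniformly,
$$|S_{ij}|\le C\eta v_iv_j,\qquad \|S\|_F\le Ch,\qquad |(S\gamma)_i|=o(h)v_i.\tag{8}$$
Write $S^0=(\tau/\theta)P(k_0I-\mathbf 1\mathbf 1^\top)P^\top$, where $P_{is}=\beta_iI[Z_i=s]$. By balance, $P^\top P=k_0^{-1}\|\beta\|^2(I+o(1))$. Therefore
$$\operatorname{tr}S^3=(k_0-1)(\tau/\theta)^3\|\beta\|^6+o(h^3)=6\sigma_n\Lambda_n+o(h^3).\tag{9}$$

**Step 2: the estimated degrees.** Let $u=X\mathbf 1/\sqrt\mu$ and $\rho=\sqrt{\mu/d}$, so that $b=\rho(\gamma+u)$. Define
$$\delta=b-\gamma=\rho u+(\rho-1)\gamma,\qquad \Delta=bb^\top-\gamma\gamma^\top=\gamma\delta^\top+\delta b^\top,$$
and let $D=\Delta-\Delta^\circ$ and $F=S-\Delta^\circ$. Then $(A-bb^\top)^\circ=X+F$, and
$$6\sum_{i<j<k}T_{ijk}=6U_n+3\operatorname{tr}X^2F+3\operatorname{tr}XF^2+\operatorname{tr}F^3.\tag{10}$$

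Variance calculations give $\rho=1+O_P(1/L)$, $\mathbb Eu_i^2\le Cv_i/L$, and $\mathbb E(f^\top u)^2\le C\|f\|^2/L$ for nonrandom $f$. Hence $\|\delta\|$, $\gamma^\top\delta$, $\operatorname{tr}\Delta$ and $\|D\|_F$ are $O_P(1)$. Also,
$$\|\Delta\|_F=O_P(\sqrt\lambda),\qquad \|S\delta\|=O_P(h/\sqrt L),\qquad \|X\gamma\|=O_P(\sqrt{L\lambda}).\tag{11}$$
Since $\sqrt\mu\,(Xu)_i=\sum_jX_{ij}^2+\sum_{j,k\ne i}X_{ij}X_{jk}$, we have $\mathbb E|(Xu)_i|\le C(v_i+\sqrt{v_i\lambda/L})$. By (1) and (11),
$$\sum_iv_i|(Xu)_i|+\sum_iv_i|(X\delta)_i|=O_P(\lambda).\tag{12}$$

To separate one edge from the degree of its endpoint, put $z_{ij}=|u_i-X_{ij}/\sqrt\mu|+v_i/L$. This variable depends only on the edges at $i$ other than $ij$, and $\mathbb Ez_{ij}^2\le Cv_i/L$. Uniformly in $i\neq j$,
$$|\delta_i|\le O_P(1)\,(|X_{ij}|/L+z_{ij}).\tag{13}$$
Because $\sum X_{ij}^2=O_P(L^2)$, both $\max|X_{ij}|/L$ and $\max z_{ij}$ are $O_P(1)$. We also have
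$$\sum_{i,j}(|X_{ij}|+X_{ij}^2)z_{ij}^2=O_P(\lambda),\qquad \sum_{i,j}v_iX_{ij}^2=O_P(L\lambda),\qquad \sum_{i,j}\frac{X_{ij}^6}{L^4}\le C(1+\lambda N_n^2).\tag{14}$$
The first two bounds follow by taking expectations, and the third from $|X_{ij}|\le|A_{ij}|+Cv_iv_j$.

**Step 3: sums with a repeated edge.** This is the only step that uses (C3). Define
$$J(f)=\sum_{i,j,k}f_iX_{ij}X_{jk}^2,\qquad J'=\sum_{i,j,k}v_i^2X_{ij}^2X_{jk}^4.$$
We claim that
$$J(\gamma)=o_P(L\lambda^{3/2}),\qquad J(\mathbf 1)=o_P(L^2\sqrt\lambda),\qquad J'=o_P(L^2\lambda^3).\tag{15}$$
Since $\sqrt L=o(L/r_n)$, we may assume in (C3) that $t=t_n\ge\sqrt L$. Let $\phi=\sum_iv_if_i^2$. Split $X_{jk}^2$ into its part on $\{|X_{jk}|>2t\}$, the centered remainder, and the mean of the remainder.

In the first part, $\sum_{i\ne j,k}f_iX_{ij}$ is independent of $X_{jk}$ and has second moment at most $Cv_j\phi$. By (1), this part of $J(f)$ has mean absolute value at most $CL\psi_n(t)\sqrt{\phi L\lambda}$. By orthogonality, the other two parts have second moments at most $Ct^2\phi L\lambda$ and $C\phi\kappa L^2$. Hence
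$$\mathbb E|J(f)|\le C\sqrt{\phi L\lambda}\,\{L\psi_n(t)+t\}=o\big(\sqrt{\phi L\lambda}\;L/r_n\big).$$
Taking $\phi\asymp\kappa$ and $\phi=L$ proves the first two claims.

The part of $J'$ with $|X_{jk}|\le2t$ has mean at most $Ct^2\kappa L\lambda=Ct^2r_n^2\lambda^3=o(L^2\lambda^3)$. The square root of the other part is at most
$$\sum_{j,k}X_{jk}^2I[|X_{jk}|>2t]\Big(\sum_{i\ne j,k}v_i^2X_{ij}^2\Big)^{1/2}.$$
The mean of this sum is at most $CL\psi_n(t)\sqrt{\kappa L\lambda}=o(L\lambda^{3/2})$. This proves (15).

**Step 4: the term $\operatorname{tr}F^3$.** By (8) and (11),
$$\|S\Delta^\circ\|_F\le\|S\gamma\|\|\delta\|+\|S\delta\|\|b\|+\|S\|_F\|D\|_F=o_P(h^2).$$
Hence $\operatorname{tr}S^2\Delta^\circ$ and $\operatorname{tr}S(\Delta^\circ)^2$ are $o_P(h^3)$. The matrix $\Delta$ has rank at most two, so $|\operatorname{tr}\Delta^3|\le\frac32|\operatorname{tr}\Delta|\,\|\Delta\|_F^2=O_P(\lambda)$. Removing its diagonal changes this trace by $O_P(\lambda)$. By (9),
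$$\operatorname{tr}F^3=6\sigma_n\Lambda_n+o_P(h^3).\tag{16}$$

**Step 5: the term $\operatorname{tr}X^2F$.** With $Q=(X^2)^\circ$,
$$\operatorname{tr}X^2F=\operatorname{tr}QS-(\rho^2-1)\gamma^\top Q\gamma-2\rho^2\gamma^\top Qu-\rho^2u^\top Qu.$$
Orthogonality gives $\operatorname{tr}QS=O_P(h\sqrt\lambda)$ and $\gamma^\top Q\gamma=O_P(\lambda^{3/2})$. Next, $\sqrt\mu\,\gamma^\top Qu$ equals $J(\gamma)$ plus sums over paths and triangles with three distinct edges. These sums have second moment $O(L\lambda^3)$. So $\gamma^\top Qu=o_P(\lambda^{3/2})$ by (15).

The quantity $\mu\,u^\top Qu$ is the sum of $X_{i'i}X_{ij}X_{jk}X_{kk'}$ over distinct $i,j,k$ and all $i'\ne i$, $k'\ne k$. There are three cases.

* The four edges are distinct. They form a path, a four-cycle, or a triangle with a pendant edge. These sums have second moment $O(L^2\lambda^3)$.
* Both $i'$ and $k'$ equal $j$. The sum is $\sum X_{ij}^2X_{jk}^2$, which has mean $O(L^2\lambda)$.
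* Exactly one of $i',k'$ equals $j$, or else $(i',k')=(k,i)$. After renaming indices, each $X_{ij}^2$ multiplies an independent sum with second moment at most $Cv_jL\lambda$. The total has mean absolute value at most $C\sum v_iv_j\sqrt{v_jL\lambda}\le CL^2\lambda$.

Thus $u^\top Qu=O_P(\lambda)$, and
$$\operatorname{tr}X^2F=o_P(h^3).\tag{17}$$

**Step 6: the term $\operatorname{tr}XF^2$.** Since $\operatorname{tr}XD^2=0$,
$$\operatorname{tr}XF^2=\operatorname{tr}XS^2-2\operatorname{tr}XS\Delta+2\operatorname{tr}XSD-2\operatorname{tr}X\Delta D+\operatorname{tr}X\Delta^2.$$
The first term has second moment at most $C\|S^2\|_F^2$, so it is $O_P(h^2)$. The third is $O_P(h)$ by Cauchy–Schwarz, because $\mathbb E\sum_i(XS)_{ii}^2\le C\|S\|_F^2$.

For the second term, (8) gives $|(S\delta)_i|\le C\eta\sqrt\lambda\,\|\delta\|v_i$. By (8), (11) and (12),
$$\operatorname{tr}XS\Delta=(X\delta)^\top S\gamma+(X\gamma)^\top S\delta+(X\delta)^\top S\delta=o_P(h\lambda)+O_P(h\sqrt\lambda)=o_P(h^3).$$

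For the fourth term, $D_{ii}=2\gamma_i\delta_i+\delta_i^2$ gives, uniformly,
$$|\Delta_{ij}D_{ii}|\le O_P(1)(v_i+v_j)(\delta_i^2+\delta_j^2)+\delta_i^4+\delta_j^4.$$
Apply (13), and then the bounds on $\max|X_{ij}|/L$ and $\max z_{ij}$. This yields
$$|\operatorname{tr}X\Delta D|\le O_P(1)\sum_{i,j}\Big(\frac{v_iX_{ij}^2}{L}+|X_{ij}|z_{ij}^2+\frac{|X_{ij}|^5}{L^4}\Big)=O_P(\lambda+\sqrt\lambda N_n).$$
The last step uses (14) and $\sum|X_{ij}|^5\le(\sum X_{ij}^6)^{1/2}\sum X_{ij}^2$.

The fifth term produces the cubes. We have
$$\operatorname{tr}X\Delta^2=\|\delta\|^2\gamma^\top X\gamma+2(\delta^\top b)\,\gamma^\top X\delta+\|b\|^2\delta^\top X\delta.$$
By (12) and $\gamma^\top X\gamma=O_P(\kappa)$, the first two summands are $O_P(\lambda)$, and $\delta^\top X\delta=\rho^2u^\top Xu+O_P(1)$. Sorting the terms of $u^\top Xu$ by their repeated edges gives
$$\mu\,u^\top Xu=2\sum_{i<j}X_{ij}^3+2J(\mathbf 1)+O_P(L\lambda),$$
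where the remainder consists of paths and triangles with three distinct edges. Further, $\mathbb E\sum|X_{ij}^3-A_{ij}^3|\le C\lambda^2$ and $\|b\|^2\rho^2/\mu=(1+o_P(1))\|\beta\|^2/\|\beta\|_1^2$. With (15), we obtain
$$\operatorname{tr}XF^2=2\sigma_n\Gamma_n(1+o_P(1))+o_P(\sigma_ne_n).\tag{18}$$
Substituting (16)–(18) into (10) proves the first assertion of the lemma.

**Step 7: the distance $\|T-T^0\|$.** Expanding the products gives $\|T-T^0\|^2\le C(\Sigma_1+\Sigma_2+\Sigma_3)$, where
$$\Sigma_1=\sum X_{ij}^2X_{jk}^2F_{ki}^2,\qquad \Sigma_2=\sum X_{ij}^2F_{jk}^2F_{ki}^2,\qquad \Sigma_3=\sum F_{ij}^2F_{jk}^2F_{ki}^2.$$
Since $\max|F_{ij}|=O_P(1)$ and $\|F\|_F=O_P(h)$, we have $\Sigma_3\le(\sum F_{ij}^4)^{3/2}=O_P(h^3)$.

For $\Sigma_2$, write $F_{jk}^2\le C(v_j^2f_k+\delta_j^2g_k)$, where $f_k=\eta^2v_k^2+\delta_k^2$ and $g_k=v_k^2+\delta_k^2$. These numbers are uniformly $O_P(1)$, with $\sum f_k=O_P(\eta^2\lambda)$ and $\sum g_k=O_P(\lambda)$. Summing over $k$ first gives
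$$\Sigma_2\le O_P(\eta^2\lambda)\sum_{i,j}X_{ij}^2v_i^2(v_j^2+\delta_j^2)+O_P(\lambda)\sum_{i,j}X_{ij}^2\delta_i^4.$$
By (13), (14) and $\sum v_i^2X_{ij}^4\le(\sum v_iX_{ij}^2)^2$, the first sum is $O_P(\lambda^2)$. The second is $O_P(\lambda+\lambda N_n^2)$. So $\Sigma_2=O_P(h^2\lambda+\lambda^2N_n^2)$.

For $\Sigma_1$, apply (13) to $\delta_i$ with the edge $ij$, and to $\delta_k$ with the edge $kj$. Uniformly,
$$F_{ki}^2\le O_P(1)\Big\{\eta^2v_i^2v_k^2+z_{ij}^2+z_{kj}^2+\frac{v_i^2X_{jk}^2+v_k^2X_{ij}^2}{L^2}+\frac{X_{ij}^2X_{jk}^2}{L^4}\Big\}.$$
Multiply by $X_{ij}^2X_{jk}^2$ and sum. The first term contributes $O_P(h^2\lambda)$. The two $z$ terms are independent of $X_{ij}$ and $X_{jk}$, and contribute $O_P(\lambda^2)$. The next term contributes $O_P(J'/L^2)=o_P(\lambda^3)$. The last contributes $O_P(1)(L^{-2}\sum X_{ij}^2X_{jk}^2)^2=O_P(\lambda^2)$.

Altogether, $\|T-T^0\|^2=o_P(h^6+\lambda^3N_n^2)$, as required. ∎

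#### 4.5.3. Proof of Lemma 4.3

We use symmetrization. Let $Y_{ij}=A_{ij}^3/(L^2\sqrt\lambda)$ and $G=\sum_{i<j}Y_{ij}$. Then $\Gamma_n$ equals $G$ times a factor bounded away from zero and infinity. Use a star for a conditionally independent copy given $Z$. Since $\mathbb E\sum(A_{ij}A_{ij}^*)^2\le C\lambda^2$,
$$\sum_{i<j}|Y_{ij}Y_{ij}^*|\le\frac{\{\sum(A_{ij}A^*_{ij})^2\}^{3/2}}{L^4\lambda}=O_P(\lambda^2/L^4)=o_P(1).$$
Hence $V^2:=\sum_{i<j}(Y_{ij}-Y^*_{ij})^2=N_n^2+(N_n^*)^2+o_P(1)$.

Given $Z$ and the absolute values $|Y_{ij}-Y^*_{ij}|$, the difference $G-G^*$ is a Rademacher sum. Its second moment is $V^2$ and its fourth moment is at most $3V^4$. The Paley–Zygmund inequality therefore gives, for every $t>0$,
$$\mathbb P(V>t)\le\tfrac{16}{3}\,\mathbb P\big(V>t,\ |G-G^*|\ge V/2\big).$$
Under the first hypothesis, $|G-G^*|=O_P(1)+o_P(V)$. The right side then vanishes as $n\to\infty$ followed by $t\to\infty$, so $V=O_P(1)$. Under the second hypothesis, the right side vanishes for each fixed $t$, so $V=o_P(1)$. ∎

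#### 4.5.4. Proof of Lemma 4.4

This is the duality argument of [10]. The first claim is trivial if $T=0$. Otherwise, let $y=T/\|T\|$, index its $m=\binom n3$ coordinates by $\iota$, and put $g(t)=\sum_\iota\log(1+ty_\iota)$.

Suppose that all $1+ty_\iota$ are positive. For feasible weights $\pi$, Jensen's inequality gives
$$\sum_\iota\log\{m\pi_\iota(1+ty_\iota)\}\le m\log\sum_\iota\pi_\iota(1+ty_\iota)=0.$$
Thus $-\log\mathcal R_n\ge g(t)$. Take $t=\frac12\operatorname{sign}\mathcal T_n$, and use $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. This proves the first claim.

Under the additional assumptions, $g(t)=t\mathcal T_n-t^2/2+o_P(1)$ uniformly on $|t-\mathcal T_n|\le1$. With probability tending to one, the maximum of $g$ on this interval is attained at an interior point $t^*$. Since $g'(t^*)=0$, the weights $\pi_\iota=1/\{m(1+t^*y_\iota)\}$ are feasible. They attain the bound above, so
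$$-2\log\mathcal R_n=2g(t^*)=\mathcal T_n^2+o_P(1).\qquad∎$$
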